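# Randomized Proximal Subspace Descent: a Proof by Right Angles

Claude

*Autonomous unpublished manuscript*

***Abstract*—Randomized proximal subspace descent reduces communication by exchanging only random projections of gradient steps. Grishchenko, Iutzeler and Malick showed that it converges linearly for a smooth strongly convex loss, a convex regularizer, and i.i.d. subspaces with positive definite mean projection. We give a short, self-contained proof of this theorem, after correcting a normalization in its distributed statement. The proof uses Pythagoras' theorem twice: i) on a sphere, to show that the gradient step contracts, without cocoercivity; ii) across the sampled subspace, to pass this contraction to the random iterates. It keeps the full stepsize range and the original constant, and it gives a better rate for every stepsize but the largest.**

## I. Introduction

This note concerns the problem

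$$\min_{x\in\mathbb{R}^n} f(x)+g(x),\qquad f=\sum_{i=1}^M f_i, \tag{1}$$

where $f$ is smooth and strongly convex, and $g$ is convex but need not be smooth or separable. Each differentiable term $f_i$ is held by a worker, and a master handles $g$. In the method `DRPSD` of [4], the workers send only the projections of their gradient steps onto a random subspace.

The linear convergence of this method is stated without proof in [4, Thm. 1]. The only proof we know is in the companion paper [5, Sec. 2.3]. It expands a conditional second moment and then imports three results. Two are basic properties of the proximal operator. The third is the strengthened cocoercivity inequality (see e.g. [2, Lem. 3.11])

$$(\mu+L)\langle \nabla f(x)-\nabla f(y),x-y\rangle\ \ge\ \mu L\|x-y\|^2+\|\nabla f(x)-\nabla f(y)\|^2, \tag{2}$$

valid for $L$-smooth, $\mu$-strongly convex $f$.

Here we replace both the expansion and (2) by Pythagoras' theorem, and we prove the one proximal inequality that is needed. We keep the Lyapunov function and the final summability argument of [5]. The other ingredients also have precedents. The sphere argument is a geometric form of the four-point argument of Berger, Absil, Jungers and Nesterov [1, Thm. 4.1]; see also [8, Lem. 2.1]. The orthogonal splitting is the subspace analogue of the blockwise computation of Combettes and Pesquet [3, Thm. 3.1]. Our contribution is to combine them into a direct proof.

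## II. Algorithm

Let $g$ be convex, proper and lower semicontinuous. Let $f$ be $L$-smooth and $\mu$-strongly convex with $0<\mu\le L$, so that, in the Euclidean norm,

$$\mu\|q-p\|^2\le\langle\nabla f(q)-\nabla f(p),q-p\rangle\le L\|q-p\|^2\qquad\text{for all }p,q. \tag{3}$$

We write $x^\star$ for the unique solution of (1), and $\mathbf{prox}_{\gamma g}(u)$ for the unique minimizer of $\frac12\|\cdot-u\|^2+\gamma g$.

Let $\mathfrak S^1,\mathfrak S^2,\dots$ be i.i.d. random subspaces of $\mathbb{R}^n$. Denote by $P_k$ the orthogonal projection onto $\mathfrak S^k$, and assume that $\mathsf P=\mathbb E[P_k]$ is positive definite. Since

$$\mathbb E\|P_kv\|^2=\langle v,\mathsf Pv\rangle\qquad\text{for every fixed }v, \tag{4}$$

this holds in particular under the condition of [4] that $\mathbb P[v\in\mathfrak S^k]>0$ for all $v$.

---

**Algorithm 1** `DRPSD` ([M]: master; [W$_i$]: worker $i$)

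1: [M] Fix $z^0$, and set $\mathsf Q=\mathsf P^{-1/2}$ and $x^1=\mathbf{prox}_{\gamma g}(\mathsf Q^{-1}z^0)$

2: **for** $k=1,2,\dots$ **do**

3: &emsp; [M] Draw $\mathfrak S^k$ and broadcast it with $x^k$

4: &emsp; [W$_i$] Return $P_ky_i^k$, where $y_i^k=\mathsf Q\big(\tfrac1Mx^k-\gamma\nabla f_i(x^k)\big)$

5: &emsp; [M] $z^k=\sum_{i=1}^MP_ky_i^k+(I-P_k)z^{k-1}$

6: &emsp; [M] $x^{k+1}=\mathbf{prox}_{\gamma g}(\mathsf Q^{-1}z^k)$

7: **end for**

---

**Theorem 1** (`DRPSD` convergence rate)**.** *Under the assumptions above, let $\gamma\in(0,2/(\mu+L)]$. Then $x^k\to x^\star$ almost surely and, for all $k\ge0$,*

$$\mathbb E\|x^{k+1}-x^\star\|^2\ \le\ r^kC\ \le\ \Big(1-\lambda_{\min}(\mathsf P)\frac{2\gamma\mu L}{\mu+L}\Big)^kC,$$

*where*

$$r=1-\lambda_{\min}(\mathsf P)\,\gamma\mu(2-\gamma\mu),\qquad C=\lambda_{\max}(\mathsf P)\Big\|z^0-\mathsf Q\Big(x^\star-\gamma\sum_{i=1}^M\nabla f_i(x^\star)\Big)\Big\|^2 .$$

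The right-hand bound is that of [4, Thm. 1] and [5, Thm. 1].

*Remark (Normalization).* The initialization of $x^1$ is unspecified in [4], and we take it from [5]. The factor $1/M$ in line 4 is absent from [4], and some correction is necessary when $M>1$. Without it, the example $M=2$, $f_1=f_2=x^2/2$, $g=0$, $\mathfrak S^k=\mathbb R$, $\gamma=1/4$ gives $x^{k+1}=\frac32x^k$. With it, and with $\mu,L$ the constants of the sum $f$, the iteration and the hypotheses are those of [5].

One may instead let $\mu,L$ be constants of each $f_i$, as in [4], and have the master average the unscaled messages. This is Algorithm 1 for the functions $f_i/M$, whose sum is $L$-smooth and $\mu$-strongly convex, so Theorem 1 covers that reading too. Using $g/M$ as the regularizer then preserves the minimizer of (1).

## III. Convergence

Set $T(x)=x-\gamma\nabla f(x)$ and $\rho=1-\gamma\mu\in[0,1)$. The condition $\gamma\le 2/(\mu+L)$ says exactly that $1-\gamma L\ge-\rho$.

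**Lemma 1** (Gradient step)**.** *For all $x,y$, we have $\|T(x)-T(y)\|\le\rho\|x-y\|$.*

*Proof.* The map $T$ is the gradient of $h=\frac12\|\cdot\|^2-\gamma f$. By (3), $|\langle T(q)-T(p),q-p\rangle|\le\rho\|q-p\|^2$ for all $p,q$. Hence

$$\big|h(q)-h(p)-\langle T(p),q-p\rangle\big|=\Big|\int_0^1\big\langle T(p+t(q-p))-T(p),\,q-p\big\rangle\,dt\Big|\le\frac\rho2\|q-p\|^2. \tag{5}$$

Let $d=\|x-y\|>0$. Consider the sphere with diameter $[x,y]$, and let $[q,q']$ be any of its diameters. Every point $p$ of the sphere satisfies $q-p\perp q'-p$, so $\|q-p\|^2+\|q'-p\|^2=d^2$. Applying (5) to $q$ and to $q'$ and subtracting gives

$$\big|h(q)-h(q')-\langle T(p),q-q'\rangle\big|\le\frac\rho2d^2 .$$

This holds for both $p=x$ and $p=y$, so $\langle T(x)-T(y),q-q'\rangle\le\rho d^2$. Since $q-q'$ is an arbitrary vector of length $d$, the claim follows. ∎

The next lemma is the special case we need of Moreau's nonexpansiveness property [6], proved by the usual argument.

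**Lemma 2** (Proximal step)**.** *If $x=\mathbf{prox}_{\gamma g}(u)$, then $\|x-x^\star\|\le\|u-T(x^\star)\|$.*

*Proof.* Suppose $p$ minimizes $\varphi+\gamma g$, with $\varphi$ differentiable. For $q\in\operatorname{dom}g$ and $t\in(0,1]$, minimality and the convexity of $g$ give $t\gamma\,(g(p)-g(q))\le\varphi(p+t(q-p))-\varphi(p)$. Divide by $t$ and let $t\to0$. The choices $(\varphi,p,q)=(\frac12\|\cdot-u\|^2,x,x^\star)$ and $(\gamma f,x^\star,x)$ yield

$$\gamma g(x)-\gamma g(x^\star)\le\langle u-x,\,x-x^\star\rangle,\qquad \gamma g(x^\star)-\gamma g(x)\le\langle x^\star-T(x^\star),\,x-x^\star\rangle .$$

Adding them gives $\|x-x^\star\|^2\le\langle u-T(x^\star),x-x^\star\rangle$, and Cauchy–Schwarz concludes. ∎

*Proof of Theorem 1.* Let $e^k=z^k-\mathsf QT(x^\star)$ and $w^k=T(x^k)-T(x^\star)$. For $k\ge1$, the two lemmas give

$$\|w^k\|\le\rho\|x^k-x^\star\|,\qquad\|x^k-x^\star\|\le\|\mathsf Q^{-1}e^{k-1}\|. \tag{6}$$

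Line 5 of the algorithm reads $e^k=P_k\mathsf Qw^k+(I-P_k)e^{k-1}$. By (6) and induction, each $e^k$ is therefore a bounded random vector. The two summands are orthogonal, so

$$\|e^k\|^2=\|P_k\mathsf Qw^k\|^2+\|e^{k-1}\|^2-\|P_ke^{k-1}\|^2 .$$

The projection $P_k$ is independent of $(w^k,e^{k-1})$, and (4) says that $\mathbb E\|P_kv\|^2=\|\mathsf Q^{-1}v\|^2$. Taking expectations and using (6),

$$\begin{aligned}\mathbb E\|e^k\|^2&=\mathbb E\|w^k\|^2+\mathbb E\|e^{k-1}\|^2-\mathbb E\|\mathsf Q^{-1}e^{k-1}\|^2\\&\le\mathbb E\|e^{k-1}\|^2-(1-\rho^2)\,\mathbb E\|\mathsf Q^{-1}e^{k-1}\|^2\ \le\ r\,\mathbb E\|e^{k-1}\|^2,\end{aligned}$$

because $\mathsf Q^{-1}=\mathsf P^{1/2}$ and $r=1-\lambda_{\min}(\mathsf P)(1-\rho^2)$. As $0<\lambda_{\min}(\mathsf P)\le1$, we have $r\in[0,1)$. By (6) again,

$$\mathbb E\|x^{k+1}-x^\star\|^2\le\lambda_{\max}(\mathsf P)\,\mathbb E\|e^k\|^2\le r^kC .$$

The second bound of the theorem follows from $2-\gamma\mu\ge2L/(\mu+L)$. Finally, $\sum_k\|x^k-x^\star\|^2$ has finite expectation. It is thus finite almost surely, and its terms tend to zero. ∎

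## IV. Comparisons

*Steps removed.* The usual route to the contraction of $T$, on which [5] relies, starts from quadratic Taylor bounds, as ours does. It then takes four steps:

1. derive cocoercivity for smooth convex functions;
2. apply it to $f-\frac\mu2\|\cdot\|^2$, after checking that this function is $(L-\mu)$-smooth;
3. rearrange the result into (2);
4. substitute (2) into the expansion of $\|T(x)-T(y)\|^2$ and discard a term.

The sphere argument replaces all four. Unlike the familiar shortcut through the spectrum of $I-\gamma\nabla^2f$, it needs neither second derivatives nor smoothing. In the random step, [5, Lem. 2] expands around the previous iterate and cancels the resulting cross terms in two chains of identities. The orthogonal splitting produces no cross terms.

*What any proof must contain.* The original theorem implies (2). Indeed, fix $x,y$ and apply it to $f-\langle\nabla f(y),\cdot\rangle$, whose minimizer is $y$, with $M=1$, $g=0$, $\mathfrak S^k=\mathbb R^n$, $z^0=x$, $k=1$ and $\gamma=2/(\mu+L)$. It gives

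$$\|T(x)-T(y)\|^2\le(1-\gamma^2\mu L)\|x-y\|^2,$$

which expands to (2). So every proof of the theorem has to establish or cite a statement at least this strong. Here that work is done in full by Lemma 1.

*Rates.* The factor $r$ is strictly smaller than that of [4], [5] when $\gamma<2/(\mu+L)$, and equal to it at the endpoint. For $\mathsf P=I$, it is the classical rate $(1-\gamma\mu)^2$ of the proximal gradient method (see e.g. [7]). For coordinate blocks, it agrees with the rate given by [3, Cor. 3.2].

The bound $r^kC$ is attained whenever $\mathsf P$ is a multiple of the identity, for instance when a fixed number of coordinates is sampled uniformly. To see this, take $f=\frac\mu2\|\cdot\|^2$ and $g=0$. Then $T=\rho I$, so (6) and the eigenvalue bounds are equalities, and $\mathbb E\|x^{k+1}-x^\star\|^2=r^kC$ for every $k$.
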